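# MINIMAX RATES FOR GAUSSIAN MIXTURES WITH NEARLY SINGULAR COVARIANCES

Claude

*Autonomous unpublished manuscript*

We study densities on $\mathbb R^d$ that are mixtures of Gaussians over both the mean and the covariance matrix $\Sigma$. The mixing measure need not be discrete, and $\Sigma$ may be arbitrarily close to singular. We assume only bounds on the $p$th moment of the density and on the $a$th moment of $(\det\Sigma)^{-1/2}$, where $0<a,p<\infty$. Let $1/\alpha=1/a+d/p$. For fixed $d\ge2$, the minimax risk in squared Hellinger distance has exact order $(\log n/n)^{\alpha/(\alpha+1)}$ if $\alpha<1$, $\log n/\sqrt n$ if $\alpha=1$, and $n^{-(\alpha+d-1)/(\alpha+2d-1)}$ if $\alpha>1$. For a given $\alpha$, the exponent therefore stays bounded away from zero as the dimension grows. In contrast, no linear estimator, such as a kernel estimator with a nonrandom bandwidth matrix, has maximum risk of smaller order than $n^{-\alpha/(\alpha+d)}$. Maximum likelihood over a Gaussian mixture sieve with one Cauchy component, with the number of components chosen by a penalty, attains the minimax rate when $d\ge2$ and $\alpha\le1$. Otherwise it loses at most a logarithmic factor. An estimator based on tests attains the minimax rate in all cases. Neither estimator uses $a$ or $p$.

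KEY WORDS: Curse of Dimensionality; Density Estimation; Metric Entropy; Minimax Rates; Mixtures; Sieves.

## 1. INTRODUCTION

A common reason for fitting a Gaussian mixture is the belief that a few well-placed components can do the work of a very large kernel estimator (Priebe 1994). Genovese and Wasserman (1998) examined the Gaussian mixture sieve on the real line when the true density is itself a general Gaussian mixture, whose scales may approach zero and whose locations may have long tails. Their Hellinger rates vary with the tails of the mixing measure and are at best about $n^{-1/6}$. They left three questions open: whether there are matching lower bounds, how to choose the number of components from the data, and whether logarithmic factors can be removed.

Much is now known when the scales are bounded away from zero. Ghosal and van der Vaart (2001) obtained nearly parametric rates for light tails. For location mixtures, Zhang (2009) and Saha and Guntuboyina (2020) allowed polynomial tails, Kim and Guntuboyina (2022) gave lower bounds, and Wang and Li (2026) found the exact risk of maximum likelihood for sub-Gaussian mixing. Ma, Wu and Yang (2024) studied the corresponding approximation problem. Li and Barron (2000) and Rakhlin, Panchenko and Mukherjee (2005) obtained Kullback–Leibler risks of about $n^{-1/2}$ in any dimension, assuming that ratios of component densities are bounded. Maugis and Michel (2011) and Lecestre (2023) proved oracle inequalities for choosing the number of components. For Hölder densities, Gaussian mixtures give the classical dimension-dependent rates up to logarithms (Shen, Tokdar and Ghosal 2013).

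These results do not determine the rate for general Gaussian mixtures in dimension $d\ge2$. There a component can be very thin in one direction, wide in the others, and oriented arbitrarily. We show that such components produce a phase transition that has no counterpart on the line, and that they separate mixtures from kernel estimators.

Let $\phi_\theta$ be the Gaussian density on $\mathbb R^d$ with parameter $\theta=(\mu,\Sigma)$, where $\Sigma$ is positive definite. For a probability measure $P$, write $f_P=\int\phi_\theta\,dP(\theta)$. Fix $a,p\in(0,\infty)$ and define
$$\rho(\theta)=\max\{|\mu|,\|\Sigma\|^{1/2}\},\qquad v(\theta)=(\det\Sigma)^{1/2},\qquad W=\max\{\rho^p,v^{-a}\},$$
where $\|\cdot\|$ is the operator norm. Since $v\le\rho^d$, we have $W\ge1$, with equality at the standard Gaussian $\phi_0$. We observe independent $X_1,\dots,X_n$ from a density in
$$\mathcal F=\Big\{f_P:\ \int W\,dP\le L\Big\},\qquad L>1. \tag{1}$$
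The integral $\int\rho^p\,dP$ is comparable to $\int|x|^pf_P$, and $1/v$ is proportional to the height of a component. For $d=1$ and $a=1$, the condition on $v$ bounds $E_P(1/\sigma)$, which Genovese and Wasserman also require to be finite.

Let $\psi(x)\propto(1+|x|^2)^{-(d+1)/2}$ be the Cauchy density. We use the multivariate form of their robust sieve,
$$\mathcal M_{k,S}=\Big\{w_0\psi+\sum_{j=1}^kw_j\phi_{\theta_j}:\ w_j\ge0,\ \sum_{j=0}^kw_j=1,\ |\mu_j|\le S,\ S^{-2}I\le\Sigma_j\le S^2I\Big\}. \tag{2}$$
The loss is $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

Section 2 bounds the entropy of $\mathcal F$, and Section 3 computes how quickly the sieve saturates it. Section 4 derives the upper bounds on the risk, Section 5 proves the lower bounds, and Section 6 lists what remains open. The approximation arguments combine Maurey's sampling method (Pisier 1981), its stratified refinements (Makovoz 1996, Siegel and Xu 2024), and the moment matching of Ghosal and van der Vaart (2001). The additional ingredient is a pointwise variance bound proportional to the mixture itself. It allows these methods to work in Hellinger distance without a lower bound on the density.

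Our conclusions are expressed through the index $\alpha$ given by
$$\frac1\alpha=\frac1a+\frac dp .$$
We prove that $\inf_{\hat f}\sup_{f\in\mathcal F}E_f\,d_H^2(f,\hat f)\asymp r_n$, with constants depending on $d,a,p,L$, where
$$r_n=\begin{cases}n^{-(\alpha+d-1)/(\alpha+2d-1)}&\text{if }\alpha>1\text{ or }d=1\quad\text{(Case A)},\\[2pt] \log n/\sqrt n&\text{if }\alpha=1\text{ and }d\ge2\quad\text{(Case B)},\\[2pt] (\log n/n)^{\alpha/(\alpha+1)}&\text{if }\alpha<1\text{ and }d\ge2\quad\text{(Case C)}.\end{cases} \tag{3}$$
Thus logarithms are unnecessary in Case A and unavoidable in Cases B and C. Penalized maximum likelihood over the sieve attains $r_n$ in Cases B and C. In Case A it attains the same expression with $n/\log n$ in place of $n$. Every linear estimator has maximum risk at least of order $n^{-\alpha/(\alpha+d)}$.

For example, if $a=2$ and $p=2d$, the sieve has risk of order $\log n/\sqrt n$ in every dimension $d\ge2$, while linear estimators cannot improve on $n^{-1/(d+1)}$. The closest analogues we know concern shallow neural networks in $L_2$ (Barron 1993, Parhi and Nowak 2023, Siegel and Xu 2024).

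## 2. BOUNDING THE ENTROPY

The letters $c$ and $C$ denote positive constants that depend at most on $d,a,p,L$ and may change from line to line. We write $D(f,g)=\int f\log(f/g)$ and $g^{[R]}(x)=R^{-d}g(x/R)$. Both $d_H$ and $D$ are unchanged when their two arguments are dilated in this way. We let $G$ be the $N(0,4I)$ density.

For nonnegative integrable functions and nonnegative weights,
$$d_H^2(f,g)\le\int|f-g|,\qquad d_H^2(f,g)\le\int\frac{(f-g)^2}{f},\qquad d_H^2\Big(\sum m_lf_l,\sum m_lg_l\Big)\le\sum m_l\,d_H^2(f_l,g_l). \tag{4}$$
The last inequality follows from Lemma 4 of Genovese and Wasserman (1998). For $0<\epsilon\le1/2$, define
$$K(\epsilon)=\begin{cases}\epsilon^{-2d/(\alpha+d-1)}&\text{in Case A},\\ \epsilon^{-2}\log(1/\epsilon)&\text{in Case B},\\ \epsilon^{-2/\alpha}&\text{in Case C}.\end{cases}$$

THEOREM 1. *For $0<\epsilon\le1/2$, there is a finite set $\mathcal G_\epsilon$ of densities such that every $f\in\mathcal F$ is within Hellinger distance $C\epsilon$ of $\mathcal G_\epsilon$. It satisfies $\log|\mathcal G_\epsilon|\le CK(\epsilon)$ in Case A, and $\log|\mathcal G_\epsilon|\le CK(\epsilon)\log(1/\epsilon)$ in Cases B and C.*

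We first treat mixtures whose components lie at a single scale.

### 2.1. Components of Bounded Height

For $U\ge1$, let $\Theta(U)=\{\theta:\rho(\theta)\le1,\ v(\theta)\ge1/U\}$, and let $\mathcal C(U)$ be the set of $f_P$ with $P$ supported on $\Theta(U)$. Two numbers govern this class. The envelope of its components has integral $O(U)$, while there are $O(U^d)$ essentially different components.

Put $q=(d+1)(d+2)/2$. Below, $\nu$ ranges over $\{0,1,2,\dots\}^q$, with $|\nu|=\sum\nu_i$ and $t^\nu=\prod t_i^{\nu_i}$.

LEMMA 1. *For every $\theta\in\Theta(U)$ we have $\phi_\theta\le CUG$. There are a partition of $\Theta(U)$ into at most $CU^d$ Borel cells $B$, a measurable map $t:\Theta(U)\to[-1/2,1/2]^q$, and functions $h_{B,\nu}$ such that, for $\theta\in B$,*
$$\phi_\theta=\sum_\nu t(\theta)^\nu h_{B,\nu},\qquad h_{B,\nu}^2\le CUG\,\phi_\theta. \tag{5}$$

PROOF. The first claim follows from $\phi_\theta(x)\le Ue^{-|x-\mu|^2/2}$ and $|x-\mu|^2\ge|x|^2/2-1$.

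Give the parameter space the metric $d_H(\phi_\theta,\phi_{\theta'})$. The maps $(\mu,\Sigma)\mapsto(A\mu+b,A\Sigma A^T)$, with $A$ invertible, act transitively and preserve this metric. Their Jacobian is $|\det A|^{d+2}$, so they also preserve the measure $v^{-(d+2)}\,d\mu\,d\Sigma$. Hence all balls of a given radius have the same positive measure.

The ball of radius $\eta$ about $(0,I)$ shrinks to that point as $\eta\to0$. Fix a small $\eta=\eta(d)$. Choose a maximal $\eta$-separated subset of $\Theta(U)$, and form the cells by assigning each parameter to a nearest chosen point. The open balls of radius $\eta/2$ about the chosen points are disjoint and lie in $\{\rho\le2,\ v\ge1/(2U)\}$.

We bound the invariant measure of this set. In terms of the eigenvalues $\lambda_1\le\dots\le\lambda_d\le4$ of $\Sigma$, Lebesgue measure has density proportional to $\prod_{i<j}(\lambda_j-\lambda_i)\le C\lambda_2\cdots\lambda_d$. Integrating first over $\lambda_1\le u^2/(\lambda_2\cdots\lambda_d)$ shows that $\{\rho\le2,\ v\le u\}$ has Lebesgue measure at most $Cu^2$. Summing $u^{-(d+2)}u^2$ over dyadic $u\ge1/(2U)$ gives invariant measure at most $CU^d$. This bounds the number of cells.

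Let $\theta_B=(\mu_B,\Sigma_B)$ be the chosen point of $B$, and put $y=\Sigma_B^{-1/2}(x-\mu_B)$. Let $Y_1,\dots,Y_q$ be the monomials in $y$ of degree at most two, each divided by $12q$. For $\theta\in B$,
$$\phi_\theta=\phi_{\theta_B}\exp\Big\{\sum_it_i(\theta)Y_i\Big\}.$$
By affine invariance, $|t_i(\theta)|\le1/2$ if $\eta$ was chosen small enough. Expanding the exponential gives the series in (5), with $h_{B,\nu}=\phi_{\theta_B}\prod_iY_i^{\nu_i}/\nu_i!$.

Since $\sum|Y_i|\le(1+|y|^2)/12$, both $|h_{B,\nu}|/\phi_{\theta_B}$ and $\phi_{\theta_B}/\phi_\theta$ are at most $e^{(1+|y|^2)/12}$. Using $|y|\ge|x-\mu_B|$, we get
$$h_{B,\nu}^2/\phi_\theta\le\phi_{\theta_B}e^{(1+|y|^2)/4}\le CUe^{-|y|^2/4}\le CUG.\qquad\square$$

Define
$$\Psi(N,M)=\begin{cases}N\log(eM/N)&\text{if }N\le M,\\ M\log^{q+1}(eN/M)&\text{if }N>M.\end{cases}$$

LEMMA 2. *For each integer $N\ge1$, there is a set of at most $\exp\{C\Psi(N,U^d)\}$ nonnegative integrable functions such that every $f\in\mathcal C(U)$ has $d_H^2(f,g)\le CU/N$ for some $g$ in the set.*

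PROOF. By (5), $f=f_P=\sum_{B,\nu}b_{B,\nu}h_{B,\nu}$, where $b_{B,\nu}=\int_Bt^\nu\,dP$ satisfies $|b_{B,\nu}|\le2^{-|\nu|}P(B)$. Round each $Nb_{B,\nu}$ at random to an adjacent integer $Z_{B,\nu}$, independently and without bias. Then $E|Z_{B,\nu}|=N|b_{B,\nu}|$ and $\operatorname{Var}Z_{B,\nu}\le N|b_{B,\nu}|$.

The sum $g=N^{-1}\sum Z_{B,\nu}h_{B,\nu}$ almost surely has finitely many nonzero terms. By (5),
$$E(g-f)^2\le\frac1N\sum_{B,\nu}2^{-|\nu|}P(B)h_{B,\nu}^2\le\frac{CU}{N}\,Gf.$$
Hence $E\,d_H^2(f,g_+)\le CU/N$ by (4). With $\omega_\nu=(3/2)^{|\nu|}$, we also have $E\sum\omega_\nu|Z_{B,\nu}|\le4^qN$. By Markov's inequality, some realization satisfies both $d_H^2(f,g_+)\le CU/N$ and $\sum\omega_\nu|Z_{B,\nu}|\le3\cdot4^qN$.

It remains to count the integer arrays that satisfy the last inequality. For $s>0$, summing $\exp\{-s\sum\omega_\nu|z_{B,\nu}|\}$ over all arrays shows that the logarithm of their number is at most
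$$CsN+CM\sum_\nu\log\Big(1+\frac2{e^{s\omega_\nu}-1}\Big),\qquad M=U^d.$$
If $N\le M$, take $s=\log(eM/N)$. The sum over $\nu$ is then at most $Ce^{-s}\le CN/M$.

If $N>M$, take $s=M/N$. At most $C\log^q(e/s)$ indices have $s\omega_\nu\le1$, and each contributes at most $\log(1+2/s)$. The other terms decay doubly exponentially in $|\nu|$ and contribute at most $C\log^q(e/s)$ in total. □

### 2.2. The Full Class

Let $f=f_P\in\mathcal F$. For $l\ge0$, let $m_l=P(2^{(l-1)\alpha}<W\le2^{l\alpha})$, and let $f_l$ be the mixture obtained by conditioning $P$ on this event. Levels with $m_l=0$ play no role. Then
$$f=\sum_lm_lf_l,\qquad\sum_lm_l2^{l\alpha}\le2^\alpha L. \tag{6}$$
Put $R_l=2^{\lceil l\alpha/p\rceil}$ and $U_l=2^{l+d}$. Since $\alpha/a+\alpha d/p=1$, we have $R_l\le2^l$, and the parameters at level $l$ satisfy $\rho\le R_l$ and $v\ge R_l^d/U_l$. Thus $f_l$ is the dilation by $R_l$ of a member of $\mathcal C(U_l)$.

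Let $l_0$ be the largest integer with $2^{l_0\alpha}\le\epsilon^{-2}$, and set
$$N_l=\lceil2^{l(1-\alpha)}\epsilon^{-2}\rceil,\qquad0\le l\le l_0.$$
The quantity being rounded is at least one. By (6),
$$\sum_{l\le l_0}m_l\frac{U_l}{N_l}\le C\epsilon^2,\qquad\sum_{l>l_0}m_l(l-l_0)\le C\epsilon^2. \tag{7}$$
We also have
$$\sum_{l\le l_0}\Psi(N_l,U_l^d)\le CK(\epsilon)\ \text{ in Case A},\qquad\sum_{l\le l_0}N_l\le CK(\epsilon)\ \text{ in Cases B and C}. \tag{8}$$
The second bound is a direct summation. For the first, define the real number $l_*$ by $2^{l_*(\alpha+d-1)}=\epsilon^{-2}$, so that $2^{dl_*}=K(\epsilon)$. Then
$$\Psi(N_l,U_l^d)\le CK(\epsilon)\,(1+|l-l_*|)^{q+1}\times\begin{cases}2^{-d(l_*-l)}&\text{if }l\le l_*,\\ 2^{-(\alpha-1)(l-l_*)}&\text{if }l>l_*.\end{cases}$$
These bounds sum to $CK(\epsilon)$ if $\alpha>1$. They also do so if $d=1$, because then $l_0\le l_*$.

PROOF OF THEOREM 1. For $l\le l_0$, apply Lemma 2 with $U_l$ and $N_l$, and dilate by $R_l$, to obtain an approximation $g_l$ of $f_l$. Round $m_l$ down to a multiple $m_l'$ of $1/\{N_0(l_0+1)\}$. By (4) and (7),
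$$d_H\Big(f,\sum_{l\le l_0}m_l'g_l\Big)\le d_H\Big(f,\sum_{l\le l_0}m_l'f_l\Big)+d_H\Big(\sum_{l\le l_0}m_l'f_l,\sum_{l\le l_0}m_l'g_l\Big)\le C\epsilon.$$
Normalizing the approximation to be a density, or replacing it by $\phi_0$ if it vanishes, at most doubles the error. Let $\mathcal G_\epsilon$ consist of the densities obtained from all possible choices of the $m_l'\in[0,1]$ and the $g_l$. Then
$$\log|\mathcal G_\epsilon|\le C\log^2(1/\epsilon)+C\sum_{l\le l_0}\Psi(N_l,U_l^d).$$
Now apply (8), using $\Psi(N_l,U_l^d)\le CN_l\log(1/\epsilon)$ in Cases B and C. □

## 3. SATURATION RATE

The approximations of Section 2 are not Gaussian mixtures. For maximum likelihood we need mixtures with few components, and we need them to be close in Kullback–Leibler divergence.

THEOREM 2. *Let $0<\epsilon\le1/2$ and $S\ge2^d\epsilon^{-4/\alpha}$. For every $f\in\mathcal F$, there are $k\le CK(\epsilon)$ and $g\in\mathcal M_{k,S}$ with $D(f,g)\le C\epsilon^2$.*

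Again we begin with a single scale. Following Genovese and Wasserman (1998, Theorem 4), we add one wide component to control the likelihood ratio.

LEMMA 3. *Let $f\in\mathcal C(U)$ and let $N\ge1$ be an integer. There is a mixture $g$ of $G$ and at most $\min\{N,C\Psi(N,U^d)\}$ Gaussians with parameters in $\Theta(U)$ such that*
$$D(f,g)\le\log\int\frac{f^2}{g}\le2\log(1+CU/N).$$

PROOF. The first inequality is Jensen's. Write $f=f_P$ and $s=C_1UG/N$, where $C_1$ is a large constant. We will construct a random finite mixture $\tilde f$ for which $\xi=\tilde f-f$ is a sum of independent centered terms $\xi_j$ satisfying, pointwise,
$$E\xi^2\le sf,\qquad\xi_j^2\le s\max(s,f). \tag{9}$$

We first show that this is enough. Put $z=\tilde f+s$. The identity $f^2/z=2f-z+(z-f)^2/z$ gives
$$E(f^2/z)\le f+2s+2E(\xi^2/z).$$
Where $f\le s$, we have $E(\xi^2/z)\le E\xi^2/s\le s$. Where $f>s$, (9) gives $E\xi^4\le4s^2f^2$. Separating the events $\tilde f\ge f/2$ and $\tilde f<f/2$ then yields
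$$E\frac{\xi^2}{z}\le\frac{2E\xi^2}{f}+\frac{4E\xi^4}{f^2s}\le18s.$$
Thus $g=z/(1+\int s)$ satisfies $E\int f^2/g\le(1+CU/N)^2$, and some realization obeys the required bound.

For the first construction, let $\tilde f$ be the average of $N$ Gaussians whose parameters are drawn independently from $P$. Since $\phi_\theta\le CUG$, (9) holds. This gives $N$ components, which proves the lemma when $N\le M=U^d$.

For the second construction, let $N>M$, and suppose for now that $P$ has finite support. Write $P=\sum_jw_jP_j$ with at most $CM$ terms, where $w_j\le1/M$ and each $P_j$ is a probability measure on one cell of Lemma 1. This can be done by repeating the conditional distribution on $B$ a total of $\lceil MP(B)\rceil$ times.

Let $J=\lceil\log_2(N/M)\rceil$. Consider the probability measures on the support of $P_j$ that have the same integrals of $t^\nu$ as $P_j$ for all $|\nu|\le J$. They form a polytope that contains $P_j$ and whose vertices have at most $(J+1)^q$ atoms. We can therefore choose independent random vertices $\tilde P_j$ with $E\tilde P_j=P_j$.

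Let $\tilde f=\sum w_jf_{\tilde P_j}$ and $\xi_j=w_j(f_{\tilde P_j}-f_{P_j})$. The terms of (5) with $|\nu|\le J$ cancel in $\xi_j$. Since $\sum_{|\nu|>J}2^{-|\nu|}\le4^q(2/3)^J$, every realization satisfies
$$\sum_j\xi_j^2\le C(4/9)^JUG\sum_jw_j^2f_{P_j}\le C2^{-J}\frac{U}{M}\,Gf\le sf.$$
So (9) holds, with at most $CM\log^q(eN/M)$ components.

Finally, approximate a general $P$ weakly by finitely supported measures on the compact set $\Theta(U)$. The resulting mixtures $g$ have a bounded number of components, so a subsequence converges pointwise to a mixture of the same form. Fatou's lemma preserves the bound on $\int f^2/g$. □

PROOF OF THEOREM 2. Use the decomposition (6), and approximate the levels in three ranges.

For $l\le l_0$, Lemma 3 with $N=N_l$, followed by dilation, gives $g_l$ with $D(f_l,g_l)\le CU_l/N_l$.

For $l_0<l\le2l_0$, the same lemma with $N=2^{2l_0-l}$ gives $D(f_l,g_l)\le C(l-l_0)$.

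For $l>2l_0$, take $g_l=\psi$. Since $f_l\le CU_lG^{[R_l]}\le CU_lR_l\psi$, we get $D(f_l,g_l)\le Cl\le2C(l-l_0)$.

Put $g=\sum m_lg_l$. Joint convexity of $D$ and (7) give $D(f,g)\le C\epsilon^2$. By (8), the first range uses at most $CK(\epsilon)$ Gaussians. The second uses at most $C2^{l_0}\le C\epsilon^{-2/\alpha}\le CK(\epsilon)$.

The eigenvalues of $\Sigma^{1/2}$ are at least $1/U$ on $\Theta(U)$, and $1\le R_l\le2^l$. Hence all the Gaussians used satisfy the constraints in (2) when $S\ge2^{2l_0+d}$, which our assumption on $S$ ensures. □

## 4. RATE OF CONVERGENCE

### 4.1. Choosing the Number of Components

Let $(\hat k,\hat f_n)$ be a measurable maximizer of
$$\sum_{i=1}^n\log g(X_i)-\kappa k\log n\qquad\text{over }1\le k\le n,\quad g\in\mathcal M_{k,n^3}.$$
A maximizer exists because the parameter sets are compact.

THEOREM 3. *There is a constant $\kappa_0(d)$ such that, for fixed $\kappa\ge\kappa_0(d)$ and all $a,p\in(0,\infty)$ and $L>1$,*
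$$\sup_{f\in\mathcal F}E_f\,d_H^2(f,\hat f_n)=\begin{cases}O\big((\log n/n)^{(\alpha+d-1)/(\alpha+2d-1)}\big)&\text{in Case A},\\ O(r_n)&\text{in Cases B and C}.\end{cases}$$

PROOF. We apply the argument of Barron and Cover (1991) to upper brackets. Suppose that $\tau\le1/2$, $(1-\tau)\Sigma'\le\Sigma\le(1+\tau)\Sigma'$ and $|\Sigma'^{-1/2}(\mu-\mu')|\le\tau$. The inequality $|x+y|^2\le(1+\tau)|x|^2+(1+1/\tau)|y|^2$ gives
$$\phi_{\mu,\Sigma}\le e^{\tau/2}(1+\tau)^d(1-\tau)^{-d/2}\,\phi_{\mu',(1+\tau)^2\Sigma'}.$$
Take $\tau$ to be a small multiple of $1/n$, let $(\mu',\Sigma')$ range over a grid of size polynomial in $n$, and round the weights up to multiples of $n^{-2}$. This gives a set $\mathcal B_k$ of at most $n^{C(d)k}$ functions $u$ with $\int u\le e^{3/n}$, such that every member of $\mathcal M_{k,n^3}$ lies below one of them.

For $u\in\mathcal B_k$, put $\pi(u)=2^{-k}/|\mathcal B_k|$ and $A(u)=\int\sqrt{fu}$. Choose $\kappa_0$ so that $2\log(1/\pi(u))\le\kappa_0k\log n$ for $n\ge2$. We have
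$$E\sum_k\sum_{u\in\mathcal B_k}\pi(u)A(u)^{-n}\prod_{i=1}^n\sqrt{\frac{u(X_i)}{f(X_i)}}\le1.$$
Keep only the term of a bracket $\hat u\in\mathcal B_{\hat k}$ lying above $\hat f_n$, and apply Jensen's inequality. By the definition of $\hat f_n$, for every $k\le n$ and $g\in\mathcal M_{k,n^3}$,
$$E\{-2\log A(\hat u)\}\le D(f,g)+\kappa k\log n/n.$$
Moreover, $d_H^2(f,\hat u)\le-2\log A(\hat u)+C/n$ and $d_H^2(\hat u,\hat f_n)\le C/n$. Therefore
$$E\,d_H^2(f,\hat f_n)\le2D(f,g)+2\kappa k\log n/n+C/n. \tag{10}$$

Let $\epsilon^2$ be the rate claimed in the theorem. In each case, for large $n$, we have $K(\epsilon)\log n/n\asymp\epsilon^2$ and $\epsilon^2\ge n^{-\alpha/(\alpha+1)}$. Hence $2^d\epsilon^{-4/\alpha}\le n^3$ and $CK(\epsilon)\le n$ eventually. Insert the mixture from Theorem 2 into (10). □

### 4.2. Removing the Logarithm

We use a standard consequence of robust testing.

LEMMA 4. (Birgé 2006; see also Baraud and Birgé 2018.) *Let $(g_j)$ be a finite family of densities, with weights $\Delta_j\ge0$ such that $\sum e^{-\Delta_j}\le1$. There is an estimator $\tilde f_n$ such that, for every density $f$,*
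$$E_f\,d_H^2(f,\tilde f_n)\le C_0\min_j\{d_H^2(f,g_j)+(1+\Delta_j)/n\},$$
*where $C_0$ is universal.*

THEOREM 4. *There is an estimator $\tilde f_n$, depending only on $d$ and the data, such that $\sup_{f\in\mathcal F}E_f\,d_H^2(f,\tilde f_n)=O(r_n)$ for all $a,p\in(0,\infty)$ and $L>1$.*

PROOF. Take $\epsilon^2=r_n$. Theorem 1 gives $\log|\mathcal G_\epsilon|\le Cnr_n$ in all three cases.

The set $\mathcal G_\epsilon$ is determined by $d$ and the list of positive integers $(R_l,N_l)_{l\le l_0}$, and its construction makes sense for any such list. For large $n$ we have $r_n\ge n^{-\alpha/(\alpha+1)}$, so $2^{l_0}$, $R_l$ and $N_l$ are all at most $n$. There are at most $e^{C\log^2n}$ lists with this property.

Apply Lemma 4 to the members of all the corresponding sets. Give each member a weight equal to the logarithm of the size of its set plus the logarithm of the number of lists. The risk is at most $C(r_n+\log^2n/n)=O(r_n)$. □

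## 5. LOWER BOUNDS

THEOREM 5. *For all $a,p\in(0,\infty)$, $L>1$ and sufficiently large $n$, every density estimator satisfies $\sup_{f\in\mathcal F}E_f\,d_H^2(f,\hat f)\ge cr_n$.*

Theorems 4 and 5 together establish that (3) is the minimax rate. The proof of Theorem 5 needs two lemmas.

### 5.1. Thin Components

We use Gaussians that are thin in exactly one direction. Diakonikolas, Kane and Stewart (2017) used such components for computational lower bounds. They overlap heavily in space, but their high frequencies are almost orthogonal, as in the ridgelet frames of Candès (1999). Let $\Pi$ be the orthogonal projection in $L_2(\mathbb R^d)$ onto frequencies of norm at least $U$.

LEMMA 5. *For all sufficiently large $U$, there are Gaussians $\varphi_1,\dots,\varphi_{M_U}$ with parameters in $\Theta(U)$, where $c_1U^d\le M_U\le CU^d$, having the following properties. Their average $\bar\varphi$ satisfies $\bar\varphi\le CG$, each satisfies $\|\Pi\varphi_i\|_\infty\le CU$, and for every real vector $z$,*
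$$cU|z|^2\le\Big\|\sum_iz_i\Pi\varphi_i\Big\|_2^2\le CU|z|^2. \tag{11}$$

PROOF. For unit vectors, put $\operatorname{dist}(\omega,\omega')=\min|\omega\pm\omega'|$. Let $\Omega$ be a maximal $(A/U)$-separated set, where $A$ is a large constant. Then $|\Omega|\asymp(U/A)^{d-1}$. For $\omega\in\Omega$ and integers $|j|\le U/(2\pi)$, let $\varphi_{\omega,j}$ have mean $(2\pi j/U)\omega$ and covariance $I-(1-U^{-2})\omega\omega^T$.

Splitting the Gaussian exponent into two halves gives
$$\varphi_{\omega,j}(x)\le CUG(x)\exp\{-(U\omega\cdot x-2\pi j)^2/4\}.$$
Averaging over $j$ and $\omega$ proves $\bar\varphi\le CG$. The Fourier transform of $\varphi_{\omega,j}$ has $L_1$ norm at most $CU$, which gives the supremum bound.

Let $F_\omega$ be the Fourier transform of $\sum_jz_{\omega,j}\varphi_{\omega,j}$. For a frequency $y$, write $s=\omega\cdot y$ and $y_\omega=y-s\omega$. Then
$$|F_\omega(y)|=\Big|\sum_jz_{\omega,j}e^{2\pi ijs/U}\Big|\exp\Big\{-\frac{s^2}{2U^2}-\frac{|y_\omega|^2}2\Big\}.$$
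The square of the first factor has integral $U|z_\omega|^2$ over any interval of length $U$. Restricting to $U\le s\le2U$ for the first of the following bounds, we obtain
$$\int_{|y|\ge U}|F_\omega|^2\ge cU|z_\omega|^2,\qquad\int|F_\omega|^2e^{|y_\omega|^2/2}\le CU|z_\omega|^2,$$
with constants not depending on $A$.

Next, $|y_\omega|^2+|y_{\omega'}|^2\ge(1-|\omega\cdot\omega'|)|y|^2=\operatorname{dist}(\omega,\omega')^2|y|^2/2$. By the Cauchy–Schwarz inequality,
$$\int_{|y|\ge U}|F_\omega F_{\omega'}|\le CU|z_\omega||z_{\omega'}|\exp\{-U^2\operatorname{dist}(\omega,\omega')^2/8\}.$$
For fixed $\omega$, the exponentials with $\omega'\ne\omega$ sum to at most $C\sum_{i\ge1}i^de^{-A^2i^2/8}$. For large $A$, the cross terms therefore total at most half of the diagonal terms. Plancherel's identity gives (11). □

### 5.2. Arbitrary Estimators

Case B requires placing thin components at many scales simultaneously, so we allow for this from the start. Put $c_0=\min(L-1,1/2)$.

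LEMMA 6. *There are constants $\gamma\ge2$ and $c_2,c_3>0$ with the following property. Let $\mathcal U\subset\{\gamma,\gamma^2,\dots\}$ have $J\ge1$ elements, where $J=1$ unless $\alpha=1$. Let $N$ be an integer and let $Q\ge16$, and suppose that*
$$J\le U,\qquad c_1U/32\le N\le M_U/Q\qquad\text{for all }U\in\mathcal U.$$
*Put $m_U=c_0U^{-\alpha}/J$ and $\delta=m_UU/N$, which is the same for all $U\in\mathcal U$. If $n\delta\le c_2N\log Q$, then every estimator has maximum risk at least $c_3J\delta$ over $\mathcal F$.*

PROOF. *The prior.* For each $U\in\mathcal U$, form $N$ disjoint groups of $\lfloor M_U/N\rfloor$ Gaussians from Lemma 5. These groups contain at least half of the $M_U$ Gaussians. Draw one member uniformly from each group, independently over groups and over $U$. Let $\zeta$ record all $NJ$ choices, and let $g_U$ be the average of the $N$ Gaussians drawn for $U$. With $R_U=U^{\alpha/p}$, define
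$$f_\zeta=\Big(1-\sum_Um_U\Big)\phi_0+\sum_Um_Ug_U^{[R_U]}.$$
The components at scale $U$ have $W=U^\alpha$. Hence $\int W\,dP\le1+c_0\le L$, and $f_\zeta\in\mathcal F$.

Let $\bar f_U$ be the mean of $m_Ug_U^{[R_U]}$ and let $\xi_U$ be its deviation from that mean. Put
$$\bar f=Ef_\zeta,\qquad\xi=\sum_U\xi_U,\qquad G_U=m_UG^{[R_U]},\qquad V=\phi_0+\sum_UG_U.$$
Each of the $N$ independent summands at scale $U$ lies between $0$ and $C(U/N)G_U$. Therefore
$$E\xi_U^2\le C\frac UNG_U\bar f_U,\qquad\bar f_U\le CG_U,\qquad\int\frac UNG_U=\delta. \tag{12}$$
Since $U/N\le C$, every summand is at most $CV$, and $E\xi^2\le CV^2$. It follows that
$$\bar f\le CV,\qquad E\xi^4\le CV^2E\xi^2,\qquad\int\frac{E\xi^2}{\bar f}\le CJ\delta. \tag{13}$$

*Information.* By (13), the mutual information between $\zeta$ and the sample is at most $nE\,D(f_\zeta,\bar f)\le CnJ\delta$. Since the coordinates of $\zeta$ are independent, this also bounds the sum of their individual informations.

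Let $\zeta'$ be a draw from the posterior, conditionally independent of $\zeta$ given the sample. Let $H_U$ be the number of choices at scale $U$ on which $\zeta$ and $\zeta'$ differ. Fano's inequality, applied to each coordinate, bounds the expected number of agreements by $(CnJ\delta+NJ\log2)/\log\lfloor Q\rfloor$. For small $c_2$, this gives
$$E\sum_UH_U\ge NJ/2. \tag{14}$$
Use primes for quantities computed from $\zeta'$. Put $\Delta_U=\xi_U-\xi_U'$, $\Delta=f_\zeta-f_{\zeta'}$ and $b_U=m_UR_U^{-d}$. By (11),
$$\int\Delta_U^2\ge c\,b_U\,\delta H_U/N. \tag{15}$$

*Separating the scales.* For $0<\tau<1$, let $A_U=\{\tau R_U\le|x|\le R_U/\tau\}$. Let $\eta(\tau)$ be the mass of $G$ outside $\{\tau\le|x|\le1/\tau\}$. We claim that if $\gamma$ is large enough in terms of $\tau$, then the $A_U$ are disjoint and
$$V\le Cb_U\quad\text{on }A_U, \tag{16}$$
with $C$ independent of $\tau$ and $\gamma$.

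The scales $U'\ge U$ contribute at most $\sum_{U'\ge U}b_{U'}\le Cb_U$. A scale $U'<U$ contributes at most $b_Ur^{p+d}e^{-\tau^2r^2/8}$, where $r=R_U/R_{U'}$ is a positive power of $\gamma^{\alpha/p}$. These contributions sum to at most $b_U$ for large $\gamma$. Finally, $\phi_0\le e^{-\tau^2R_U^2/2}\le b_U$ on $A_U$ for large $\gamma$, because $J\le U$. This proves (16).

On $A_U$, use $\Delta^2\ge\Delta_U^2/2-(\Delta-\Delta_U)^2$. By (12), the independence of the $\xi_U$ and the disjointness of the $A_U$,
$$E\int_{A_U^c}\Delta_U^2\le Cb_U\delta\eta(\tau),\qquad\sum_UE\int_{A_U}\frac{(\Delta-\Delta_U)^2}{V}\le4\sum_U\int_{A_U^c}\frac{E\xi_U^2}{V}\le CJ\delta\eta(\tau).$$
Together with (14)–(16), this gives $E\int\Delta^2/V\ge(c-C\eta(\tau))J\delta$. Fix $\tau$ small, and then $\gamma$ large, to obtain
$$E\int\Delta^2/V\ge cJ\delta. \tag{17}$$

*Passing to Hellinger distance.* Let $\lambda$ be a constant with $\bar f\le\lambda V/2$. Where $\max(f_\zeta,f_{\zeta'})\le\lambda V$, we have $\Delta^2\le4\lambda V(\sqrt{f_\zeta}-\sqrt{f_{\zeta'}})^2$. Elsewhere $\max(|\xi|,|\xi'|)\ge\lambda V/2$, so $\Delta^2\le16(\xi^4+\xi'^4)/(\lambda V)^2$. By (13),
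$$E\int\Delta^2/V\le4\lambda\,E\,d_H^2(f_\zeta,f_{\zeta'})+C\lambda^{-2}J\delta.$$
For large $\lambda$, (17) now gives $E\,d_H^2(f_\zeta,f_{\zeta'})\ge cJ\delta$. The variables $\zeta$ and $\zeta'$ have the same joint law with the sample. Hence the left side is at most $4E\,d_H^2(f_\zeta,\hat f)$ for any estimator $\hat f$. □

PROOF OF THEOREM 5. We apply Lemma 6, with $C'$ a sufficiently large constant and $n$ large.

In Case A, let $\mathcal U=\{U\}$, where $U$ is the least power of $\gamma$ above $C'n^{1/(\alpha+2d-1)}$. Take $N=\lfloor M_U/16\rfloor$ and $Q=16$. Then $n\delta/N\le CnU^{-(\alpha+2d-1)}$ is small, and $\delta\asymp U^{1-\alpha-d}\asymp r_n$.

In Case B, let $\mathcal U$ consist of the powers of $\gamma$ in $[n^{1/3},n^{2/5}]$, so that $J\asymp\log n$. Take $N=\lceil C'\sqrt n/\log n\rceil$ and $Q=n^{1/6}$. The conditions on $N$ hold because $d\ge2$. Here $\delta=c_0/(JN)$, so $n\delta/(N\log Q)\le C/C'^2$ is small, and $J\delta\asymp r_n$.

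In Case C, let $\mathcal U=\{U\}$, where $U$ is the least power of $\gamma$ above $C'(n/\log n)^{1/(\alpha+1)}$. Take $N=\lceil U\rceil$ and $Q=M_U/N$. Since $d\ge2$, we have $\log Q\ge c\log n$. Then $n\delta/(N\log Q)\le CnU^{-\alpha-1}/\log n$ is small, and $\delta\asymp U^{-\alpha}\asymp r_n$. □

REMARK. In Cases B and C, the number $CK(\epsilon)$ of components in Theorem 2 cannot be replaced by $o(K(\epsilon))$. Otherwise (10), with $\epsilon^2$ a small multiple of $r_n$, would contradict Theorem 5.

### 5.3. Linear Estimators

Call an estimator *linear* if $\hat f(x)=n^{-1}\sum_j\Gamma(x,X_j)$ for a nonrandom measurable function $\Gamma$, which may depend on $n$ and $\mathcal F$. This includes histograms, series estimators and kernel estimators of any order, provided that their tuning parameters are nonrandom. Such estimators may be negative, so in $d_H$ we interpret $\sqrt g$ as $\operatorname{sign}(g)\sqrt{|g|}$.

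THEOREM 6. *For all $a,p\in(0,\infty)$, $L>1$ and sufficiently large $n$, every linear estimator satisfies*
$$\sup_{f\in\mathcal F}E_f\,d_H^2(f,\hat f)\ge cn^{-\alpha/(\alpha+d)}.$$

For $d\ge2$, this exceeds the rates in Theorem 3 by a power of $n$.

PROOF. We begin with an inequality for averages. Let $\bar Y=n^{-1}\sum_jY(X_j)$ with $Y$ integrable, and suppose that $|h|\le1$, $Eh=0$ and $Eh^2\le1/n$. Put $T=\sum_j\arcsin h(X_j)$ and $\beta=E\sqrt{1-h^2}\ge1-1/n$. Factoring $e^{iT}$ over the observations shows that $E\sin T=0$ and $E(\bar Y\sin T)=\beta^{n-1}E(Yh)$. Hence, for every real $b$,
$$|E(Yh)|\le e\,E|\bar Y-b|. \tag{18}$$

Fix a small $\tau>0$ and then a large $C'$. Let $U=C'n^{1/(\alpha+d)}$, $R=U^{\alpha/p}$, $m=c_0U^{-\alpha}$ and $M=M_U$. With the Gaussians of Lemma 5, define
$$f_0=(1-m)\phi_0^{[1/R]}+m\bar\varphi,\qquad f_i=(1-m)\phi_0^{[1/R]}+m\varphi_i,\quad1\le i\le M.$$
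Their dilations by $R$ belong to $\mathcal F$, and dilation preserves both linearity and the loss. Suppose that a linear estimator has risk at most $\eta^2m$ at each of $f_0,\dots,f_M$, where $\eta\le1$. It suffices to show that $\eta\ge c$.

Let $A=\{|x|\ge\tau\}$. For large $n$, each $f_i$ gives $A$ mass at most $2m$. Since $|g-f|\le2\sqrt f\,|\sqrt g-\sqrt f|+(\sqrt g-\sqrt f)^2$, the Cauchy–Schwarz inequality gives
$$\int_A|E_i\hat f-f_i|\le E_i\int_A|\hat f-f_i|\le4\eta m, \tag{19}$$
where $E_i$ is expectation under $f_i$. In particular, $\Gamma(x,\cdot)$ is integrable under each $f_i$ for almost every $x\in A$.

Put $u_i=c\,\Pi\varphi_i/U$, with $c$ chosen so that $|u_i|\le1/2$, and define
$$h_x(y)=\frac1M\sum_{i=1}^Mu_i(x)\frac{f_i(y)-f_0(y)}{f_0(y)}.$$
Then $E_0h_x=0$, and $|h_x|\le1$ because $f_0\ge m\bar\varphi$. Apply the upper bound in (11) for each $y$, and use $\sum_i(\varphi_i-\bar\varphi)^2\le\sum_i\varphi_i^2\le CUGM\bar\varphi$. This gives
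$$\int E_0h_x^2\,dx\le\frac{Cm}{UM^2}\int\frac{\sum_i(\varphi_i-\bar\varphi)^2}{\bar\varphi}\le\frac{Cm}{M}.$$
The set of $x$ with $E_0h_x^2>1/n$ thus has Lebesgue measure at most $Cnm/M$, which is at most $\tau$ for large $C'$. Remove this set from $A$ and call the remainder $A'$.

For $x\in A'$, apply (18) under $f_0$, with $Y=\Gamma(x,\cdot)$, $h=h_x$ and $b=f_0(x)$. Its left side is $|M^{-1}\sum_iu_i(x)\{E_i\hat f(x)-E_0\hat f(x)\}|$. Integrating over $A'$ and using (19), we obtain
$$\Big|\frac1M\sum_i\int_{A'}u_i(\varphi_i-\bar\varphi)\Big|\le C\eta.$$
On the other hand, (11) gives $\int u_i\varphi_i\ge c$ and $\|M^{-1}\sum_iu_i\|_2\le C(UM)^{-1/2}$. Since $\bar\varphi\le CG$, the complement of $A'$ has $\bar\varphi$-mass at most $C\tau$. The left side above is therefore at least $c-C(UM)^{-1/2}-C\tau$. For small $\tau$ and large $n$, this forces $\eta\ge c$. □

## 6. CONCLUDING REMARKS

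For the moment classes (1), the minimax rate is given by (3) in every dimension. It can be attained without knowing which moments are finite, and it contains a logarithm exactly when $d\ge2$ and $\alpha\le1$.

The phase transition comes from the two numbers in Lemma 1. Components with volume ratio about $U$ carry mass at most of order $U^{-\alpha}$. Representing them to accuracy $\epsilon$ takes roughly $\min(U^{1-\alpha}/\epsilon^2,\,U^d)$ Gaussians. If $\alpha<1$, the largest cost comes from the thinnest components that have appreciable mass. If $\alpha>1$, it comes from the value of $U$ at which the two terms agree. On the line these two values of $U$ coincide, so there is no transition.

Three problems remain. We have not shown that the penalized likelihood estimator avoids the logarithmic loss in Case A; the exact rate there is attained by tests. Our statements about dimension concern exponents only, since the constants depend on $d$ and we give no efficient algorithm. Finally, the lower bounds use components whose spread grows polynomially with $n$, so they do not settle the case in which the means and covariances are uniformly bounded above.
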